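# Block Proximal Methods for Sparse Nonnegative Factorization Converge Linearly on Generic Data Exactly When There Are Two Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rates of PALM and its accelerated variants are stated in terms of a Kurdyka–Łojasiewicz (KŁ) exponent, which is unknown for the factorization problems these methods are used on. We study this exponent for typical data and find a sharp threshold in the number of factors. With two factors, the exponent is $1/2$ at every point for almost every data matrix, so the objective converges linearly along every bounded run. No identifiability, strict complementarity or small-residual assumption is needed, and the exponent result holds for every quadratic model with a piecewise quadratic regularizer. With three or more sparse factors, slow convergence survives perturbation of the data. For every even $d\ge4$ we construct open sets of positive data and of starting points for which the iterates approach a local minimizer at the exact rate $k^{-1/(d-2)}$. For sparse tensor decomposition of order at least three, we construct such open sets with exact rate $1/k$.

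## 1 Introduction

Many factorization problems in machine learning take the form

$$
\min_{x=(X_1,\dots,X_N)} J(x)=H(x)+\sum_{i=1}^N F_i(X_i),\qquad H(x)=\tfrac12\|\Phi(x)-a\|^2. \tag{1}
$$

Here $a$ is the data and $F_i$ is the indicator function of $\{X_i\ge0,\ \|X_i\|_0\le s_i\}$. Yang and Min [1] consider two models:

- multiple sparse nonnegative matrix factorization (msNMF), with $\Phi(x)=X_1X_2\cdots X_N$;
- sparse nonnegative tensor decomposition (SNTD), with $\Phi(x)=\sum_r X_1(:,r)\otimes\cdots\otimes X_N(:,r)$.

For $N=2$ both are sparse nonnegative matrix factorization (NMF). Ordinary NMF is the case of inactive budgets $s_i$.

Problem (1) is usually solved by proximal alternating linearized minimization (PALM) [2] or a variant with momentum, such as iPALM [4], BPL [5], IBPG [6] or ABPL$^+$ [1]. Their rate theorems follow Attouch and Bolte [3]. A KŁ exponent $\theta\le1/2$ gives linear convergence, and $\theta>1/2$ gives an objective error $O(k^{-1/(2\theta-1)})$. These theorems do not say which case occurs.

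Exponents have been computed for several other problems. Li and Pong [7] treat sparse models with linear $\Phi$. Josz and Ouyang [8] treat global minimizers of unconstrained matrix factorization. Elhishi, Roux and d'Aspremont [9] obtain worst-case exponents for unconstrained deep factorization, which are attained for rank-deficient targets. Problem (1) is harder to analyze because its critical points have no explicit description. They can have nonzero residual and lie on faces of the orthant, and they need not be isolated modulo scaling.

One may hope that degeneracy occurs only for exceptional data. Uschmajew [10] assumes nondegeneracy to prove local linear convergence of alternating least squares, and the sublinear examples in [14] use special tensors. The closest positive results are those of Hu and Li [11] and Hu and Ye [12], who prove generic linear convergence for rank-one and for orthogonal tensor approximation. General genericity theorems such as [13] add an arbitrary linear function of $x$ to the objective. A change of $a$ cannot produce that perturbation, since it preserves every symmetry of $\Phi$.

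### 1.1 Contributions

(1) **Two factors.** For all sizes and budgets, and all $a$ outside a proper algebraic set, $J$ has KŁ exponent $1/2$ everywhere (Theorem 4.2). The objective values of every bounded run of PALM or ABPL$^+$ then converge linearly, for any order of the blocks (Theorem 4.3).

(2) **Three or more matrix factors.** For every $N\ge3$ and every even $d\ge4$, there are msNMF problems with an open set of positive data having a local minimizer of exponent exactly $1-1/d$. From an open set of feasible starting points, PALM and ABPL$^+$ satisfy

$$
J(x^k)-J(x^\infty)\asymp k^{-d/(d-2)},\qquad \|x^k-x^\infty\|\asymp k^{-1/(d-2)} \tag{2}
$$

(Theorems 4.4 and 5.3). Thus no bound $\theta<1$ independent of the problem size holds for generic data.

(3) **Tensors.** For SNTD of every order $N\ge3$, the rates (2) with $d=3$ occur for open sets of data and starting points (Theorem 5.4).

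In both models, linear convergence for almost all data is therefore guaranteed if and only if $N=2$.

## 2 Symbol definitions and preliminaries

| Notation | Definition |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\Vert\cdot\Vert$ | Euclidean or Frobenius norm |
| $\hat\partial J,\ \partial J$ | Fréchet and limiting subdifferentials |
| $c,\ C$ | positive constants that may change from line to line |
| $f\asymp g$ | $cg\le f\le Cg$ |
| monomial | product of positive variables with integer exponents of either sign |

### 2.1 Tools from geometry

We use three standard facts.

**(G1)** A semialgebraic set is a finite disjoint union of smooth semialgebraic manifolds. A semialgebraic set of measure zero lies in a proper algebraic set [19].

**(G2)** If $\Gamma:E\times\mathcal A\to\mathbb R^m$ is a smooth submersion, then $0$ is a regular value of $\Gamma(\cdot,a)$ for almost every $a$ (parametric transversality [20]).

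**(G3)** Let $f(y,w)$ be analytic, and let $f(\cdot,0)$ have a critical point at $0$ with positive definite Hessian. Then a local analytic change of $y$, depending on $w$, gives $f=\|z\|^2+g(w)$. Here $g(w)$ is the local minimum of $f(\cdot,w)$ (Morse lemma with parameters [21]).

### 2.2 Notation and preliminaries for nonconvex analysis

**Definition 2.1.** $J$ has *KŁ exponent* $\theta$ at $\bar x\in\operatorname{dom}J$ if there are $C,\eta>0$ such that

$$
(J(x)-J(\bar x))^\theta\le C\operatorname{dist}(0,\partial J(x))
$$

whenever $\|x-\bar x\|<\eta$ and $J(\bar x)<J(x)<J(\bar x)+\eta$.

The exponent $1/2$ will be proved in the following setting.

**Assumption 1.** $J(x)=\mathcal L(\Phi(x),a)+F(x)$, where:

(i) $\Phi:\mathbb R^n\to\mathbb R^m$ is a polynomial map of degree at most two.

(ii) $F$ is proper and lower semicontinuous. Its domain is a finite union of sets $P$, each open in its affine hull, and on each $P$ it equals a polynomial $q_P$ of degree at most two.

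(iii) $\mathcal L$ is smooth on a product $\mathcal U\times\mathcal A$ of open subsets of $\mathbb R^m$, and its mixed Hessian $\nabla_a\nabla_y\mathcal L(y,a)$ is invertible.

*Remark 1.* Problem (1) with $N=2$ satisfies Assumption 1. The sets $P$ are the open faces of the orthant allowed by the budgets. The assumption also covers symmetric NMF, factored matrix completion and sensing, and phase retrieval. It allows polyhedral constraints and $\ell_0$, $\ell_1$, ridge, SCAD and MCP penalties. The Kullback–Leibler and Itakura–Saito losses satisfy (iii) on the positive orthant.

## 3 The ABPL$^+$ framework

We recall the algorithm of [1] for problem (1). A *sweep* $T(y)$ starts at $y$ and visits each block once, in any order. It replaces block $j$ by an element of

$$
\operatorname{prox}_{\sigma_jF_j}\big(X_j-\sigma_j\nabla_jH\big),
$$

with the gradient evaluated at the current point. The steps satisfy $0<\sigma_{\min}\le\sigma_j\le\sigma_{\max}$ and $\gamma\sigma_jL_j\le1$. Here $\gamma>1$ is fixed and $L_j$ is a Lipschitz constant of the current partial gradient. The order and the steps may change between sweeps. By [2, Lemmas 3 and 4], for $y$ in a bounded set,

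$$
J(T(y))\le J(y)-c\|T(y)-y\|^2,\qquad \operatorname{dist}(0,\partial J(T(y)))\le C\|T(y)-y\|. \tag{3}
$$

**Algorithm 1** (ABPL$^+$ [1], with one momentum parameter for all blocks). Take a feasible $x^0=x^1$, $0\le\beta_1\le\beta_{\max}<1$ and $\zeta>1$. For $k=1,2,\dots$:

1. Set $y^k=x^k+\beta_k(x^k-x^{k-1})$.
2. If $J(y^k)\le J(x^k)$, set $x^{k+1}=T(y^k)$.
3. Otherwise, if $J(T(y^k))<J(T(x^k))$, set $x^{k+1}=T(y^k)$.
4. Otherwise, set $x^{k+1}=T(x^k)$.
5. Set $\beta_{k+1}=\min(\beta_{\max},\zeta\beta_k)$ after step 2 or 3, and $\beta_{k+1}=\beta_k/\zeta$ after step 4.

Let $p^k=y^k$ if step 2 is taken, and $p^k=x^k$ otherwise. In all cases,

$$
J(p^k)\le J(x^k),\qquad J(x^{k+1})\le J(T(p^k))\le J(p^k)-c\|T(p^k)-p^k\|^2. \tag{4}
$$

*Remark 2.* (i) PALM is the case $\beta_1=0$. Our proofs hold for every sequence $\beta_k\in[0,\beta_{\max}]$.

(ii) The *guarded* algorithm accepts step 3 only if also $J(T(y^k))\le J(x^k)-c_0\|T(y^k)-y^k\|^2$, for a fixed $c_0>0$. It still satisfies (4). We need the guard only in Theorem 4.3(ii).

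## 4 Convergence analysis

### 4.1 The generic KŁ exponent of quadratic models

We first prove that all critical points are of Morse–Bott type. The relation between this condition and the exponent $1/2$ is well known; see [16]. The partition by rank in the proof resembles the genericity argument for semidefinite programs in [15].

**Lemma 4.1.** *Let $\Phi$ and $\mathcal L$ satisfy Assumption 1, let $q$ have degree at most two, and put $f_a=\mathcal L(\Phi(\cdot),a)+q$. For almost every $a$, each critical point $x$ of $f_a$ lies on a manifold of critical points whose tangent space at $x$ is $\ker\nabla^2f_a(x)$.*

*Proof.* Since the degrees are at most two,

$$
\nabla q(x)+D\Phi(x)^{\top}\lambda=Q(\lambda)x+b(\lambda),
$$

where $Q$ and $b$ are affine in $\lambda$ and $Q(\lambda)$ is symmetric. Consider the set of $\lambda$ for which $Q(\lambda)x+b(\lambda)=0$ is solvable. By (G1), partition it into finitely many manifolds $S$ on which $Q$ has constant rank. Each set

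$$
E_S=\{(x,\lambda):\lambda\in S,\ Q(\lambda)x+b(\lambda)=0,\ \Phi(x)\in\mathcal U\}
$$

is open in a smooth affine bundle over $S$, so it is a manifold. On it define

$$
\Gamma_a(x,\lambda)=\nabla_y\mathcal L(\Phi(x),a)-\lambda.
$$

The critical points of $f_a$ are exactly the $x$-components of the zeros of $\Gamma_a$ on the sets $E_S$. By Assumption 1(iii) and (G2), for almost every $a$, zero is a regular value on every $E_S$.

Fix such an $a$ and a zero $(x,\lambda)\in E_S$. Put $B=D\Phi(x)$, $K=\nabla_y^2\mathcal L(\Phi(x),a)$ and $Q=Q(\lambda)$. Then $\nabla^2f_a(x)=Q+B^{\top}KB$. Every tangent vector $(h',\mu')$ of $E_S$ satisfies $Qh'+B^{\top}\mu'=0$. For $h\in\ker\nabla^2f_a(x)$ it follows that

$$
\langle Bh,\ KBh'-\mu'\rangle=-\langle Qh,h'\rangle+\langle h,Qh'\rangle=0.
$$

By regularity, the vectors $KBh'-\mu'=D\Gamma_a(h',\mu')$ fill $\mathbb R^m$. Hence $Bh=0$, and then $Qh=0$.

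Consequently $(x+\tau h,\lambda)\in E_S$ for small $\tau$. So $(h,0)$ is tangent to $E_S$, and it lies in $\ker D\Gamma_a$. It is therefore tangent to the manifold $\Gamma_a^{-1}(0)$.

On that manifold $\lambda$ is a smooth function of $x$. It thus projects locally onto a manifold of critical points whose tangent space contains $\ker\nabla^2f_a(x)$. Differentiating $\nabla f_a=0$ along it gives the reverse inclusion. ∎

**Theorem 4.2.** *Under Assumption 1, for almost every $a$, $J$ has KŁ exponent $1/2$ at every $\bar x\in\operatorname{dom}F$ with $\Phi(\bar x)\in\mathcal U$. For the squared loss, the exceptional data lie in a proper algebraic set.*

*Proof.* For each piece $P$, let $f_P$ be the restriction of $\mathcal L(\Phi(\cdot),a)+q_P$ to the affine hull of $P$. Choose $a$ so that Lemma 4.1 holds for all these finitely many functions. For the squared loss, the excluded data are critical values of the semialgebraic maps $(x,\lambda)\mapsto\Phi(x)-\lambda$ on the sets $E_S$. By (G1) they lie in a proper algebraic set.

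Only pieces whose closure contains $\bar x$ matter. For each of them we claim that

$$
|f_P(x)-f_P(\bar x)|\le C\|\nabla f_P(x)\|^2\quad\text{near }\bar x. \tag{5}
$$

This is clear if $\nabla f_P(\bar x)\ne0$. Otherwise, let $x'$ be the point nearest to $x$ on the manifold given by Lemma 4.1. The function $f_P$ is locally constant on this manifold, so the left side of (5) is at most $C\|x-x'\|^2$. The Hessian is injective on the normal space, so $\|\nabla f_P(x)\|\ge c\|x-x'\|$. This proves (5).

Take $\eta$ small in Definition 2.1. A piece with $f_P(\bar x)\ne J(\bar x)$ then contains no point $x$ satisfying the conditions of that definition. On any other piece, each $g\in\hat\partial J(x)$ projects to $\nabla f_P(x)$ on the direction space of $P$. So (5) gives $J(x)-J(\bar x)\le C\|g\|^2$. Passing to limits extends this to $g\in\partial J(x)$. ∎

*Remark 3.* Some data must be excluded. For $a=0$, the function $(x_1x_2-a)^2$ has smallest exponent $3/4$ at the origin.

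### 4.2 Linear convergence for two factors

**Theorem 4.3.** *Let $N=2$ in (1), and let $a$ lie outside the algebraic set of Theorem 4.2. Let $(x^k)$ be a bounded run of Algorithm 1, and put $J^*=\lim_kJ(x^k)$.*

*(i) There is $q<1$ such that $J(x^{k+1})-J^*\le q\,(J(x^k)-J^*)$ for all large $k$.*

*(ii) For PALM and for the guarded algorithm, $x^k$ converges R-linearly to a critical point.*

*Proof.* (i) Put $\Delta_k=J(x^k)-J^*$ and $w^k=T(p^k)$. The points $w^k$ are bounded, and $J(w^k)\to J^*$ by (4). Since $J$ is continuous on its closed domain, it equals $J^*$ on the compact set of their cluster points. Cover this set by finitely many neighborhoods from Theorem 4.2. For large $k$, (3) and (4) give

$$
J(w^k)-J^*\le C\|w^k-p^k\|^2\le C'\big(\Delta_k-(J(w^k)-J^*)\big).
$$

Hence $\Delta_{k+1}\le J(w^k)-J^*\le\frac{C'}{1+C'}\Delta_k$.

(ii) By (3) and the guard, the accepted sweep moves its starting point by at most $C\sqrt{\Delta_k}$. Therefore

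$$
\|x^{k+1}-x^k\|\le\beta_{\max}\|x^k-x^{k-1}\|+C\sqrt{\Delta_k}.
$$

By (i), the steps decay geometrically. The second inequality in (3) shows that the limit is critical. ∎

### 4.3 Exact sublinear rates at slow points

Now let $N$ be arbitrary. Suppose each factor of a feasible point $x^*$ has exactly $s_i$ nonzero entries. Near $x^*$, the feasible set is then the subspace $V$ of tuples supported on the support of $x^*$. Put $f=H|_V$.

**Definition 4.1.** Such a point $x^*$ is a *slow point of order* $d\ge3$ if:

(i) there are analytic coordinates $(z,t,\xi)$ on $V$, centered at $x^*$ and with $t$ scalar, in which $f=f(x^*)+\|z\|^2+t^d$;

(ii) every sweep that starts in $V$ near $x^*$ consists of block gradient steps for $f$.

The smallest KŁ exponent at a slow point is $1-1/d$. The point is a local minimizer of $J$ exactly when $d$ is even.

**Theorem 4.4.** *Let $x^*$ be a slow point of order $d$. There is a nonempty relatively open set of feasible starting points from which Algorithm 1, guarded or not, converges and satisfies (2). The limit has $z=0$ and $t=0$.*

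*Proof.* Write $g(x)=\|\nabla f(x)\|$. On a neighborhood of $x^*$ in $V$,

$$
g\asymp\|z\|+|t|^{d-1},\qquad \|T(y)-y\|\asymp g(y).
$$

Let $(z_k,t_k,\xi_k)$ be the coordinates of $x^k$, and put

$$
\Delta_k=f(x^k)-f(x^*),\quad D_k=\Delta_k-\Delta_{k+1},\quad g_k=g(x^k),\quad \delta_k=\|x^k-x^{k-1}\|,
$$

$$
W_k=\delta_k^2+\Lambda g_{k-1}^2,\qquad E_k=\Delta_k+\kappa W_k.
$$

The constants $\Lambda,\kappa>0$ are fixed below, independently of the starting point. Start sufficiently close to $x^*$, with $t_1>0$ and $\|z_1\|<t_1^{d-1}$. We prove by induction that the iterates stay in the neighborhood and that

$$
t_k>0,\qquad E_k\le2t_k^d,\qquad E_k\le E_1. \tag{6}
$$

This holds for $k=1$ because $2d-2>d$.

*Step 1: one iteration.* Under (6), the quantities $\|z_k\|$, $\delta_k$ and $g_k$ are $O(t_k^{d/2})$. So $y^k$ and $x^{k+1}$ have $t$-coordinate $(1+o(1))t_k$. The error is uniformly small because $t_k^d\le E_1$.

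By (4), we have $0\le f(x^k)-f(p^k)\le D_k$ and $\|z(p^k)\|^2+t_k^{2d-2}\le CD_k$. Hence

$$
\|z_k\|^2=f(x^k)-f(p^k)+\|z(p^k)\|^2+t(p^k)^d-t_k^d\le CD_k+C\sqrt{D_k}\,\delta_k.
$$

For every $\varepsilon>0$ this gives

$$
g_k^2\le\varepsilon\delta_k^2+C_\varepsilon D_k. \tag{7}
$$

Taylor's formula gives $\nabla f(y^k)=(1+\beta_k)\nabla f(x^k)-\beta_k\nabla f(x^{k-1})+O(\delta_k^2)$. Whichever sweep is accepted, we therefore have

$$
\delta_{k+1}\le\beta_{\max}\delta_k+C(g_k+g_{k-1}+\delta_k^2).
$$

As $\delta_k$ is small, $\delta_{k+1}^2\le b\delta_k^2+C_1(g_k^2+g_{k-1}^2)$ for a fixed $b\in(0,1)$. Take $\Lambda=C_1/b$ and use (7) with small $\varepsilon$. This yields $W_{k+1}\le b'W_k+C_2D_k$ with $b'<1$.

With $\kappa=1/(2C_2)$ we obtain $E_k-E_{k+1}\ge c(D_k+W_k)$. The bounds above then give, for some $c\in(0,1)$,

$$
E_k-E_{k+1}\ge c\big(E_k-t_k^d+\delta_{k+1}^2+t_k^{2d-2}\big). \tag{8}
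$$

*Step 2: closing the induction.* By (6) and (8), $E_{k+1}\le E_k$ and $E_{k+1}\le(2-c)t_k^d\le2t_{k+1}^d$. Moreover, (8) gives $E_k-E_{k+1}\ge c\,\delta_{k+1}E_k^{1-1/d}$. By concavity,

$$
\delta_{k+1}\le C\big(E_k^{1/d}-E_{k+1}^{1/d}\big). \tag{9}
$$

The total length is at most $CE_1^{1/d}$. Hence the iterates stay in the neighborhood and converge.

*Step 3: the rates.* We have $E_k\asymp\Delta_k\asymp t_k^d$. By (8), $E_k-E_{k+1}\ge cE_k^{2-2/d}$, so $E_k^{-(d-2)/d}$ grows at least linearly. Thus $t_k\le Ck^{-1/(d-2)}$.

For the lower bound, take $l$ large and let $k<l$ be the last index with $t_k\ge2t_l$. Then $t_k\le2t_{k+1}\le4t_l$. Cauchy–Schwarz and (8) give

$$
t_l^2\le(t_k-t_l)^2\le Cl\sum_{i=k}^{l-1}\delta_{i+1}^2\le ClE_k\le Cl\,t_l^d.
$$

Hence $t_l\ge cl^{-1/(d-2)}$. Finally, $ct_k\le\|x^k-x^\infty\|\le CE_k^{1/d}$ by (9). This proves (2). ∎

## 5 Slow instances with three or more factors

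### 5.1 Construction principles

The first lemma turns a degeneracy of $\Phi$ into slow points for an open set of data.

**Lemma 5.1.** *Let the feasible point $x^\circ$ use all budgets exactly, and let $\Phi(x^\circ)$ be entrywise positive. Suppose there are analytic coordinates $(u,v,t,\xi)$ on its support subspace, centered at $x^\circ$, and a local analytic diffeomorphism $\Psi$ of the data space, such that*

$$
\Phi=\Psi\big(u,\psi(u,v,t,\xi)\big).
$$

*Put $\omega=\|v\|^2+|t|^d$. Suppose that, for some vector $\nu$, near $x^\circ$,*

$$
\|\psi\|\le C\omega,\qquad \langle\nu,\psi\rangle\ge c\,\omega\ \text{ when }t\ge0. \tag{10}
$$

*Then problem (1) has a slow point of order $d$ for every $a$ in a nonempty open set of positive data.*

*Proof.* Parametrize the data by

$$
a=\Psi(u_0,0)-D\Psi(u_0,0)^{-\top}(0,\nu').
$$

The second term ranges over the normal space of the manifold $\Psi(\cdot,0)$. So $(u_0,\nu')\mapsto a$ is a local diffeomorphism at $0$. Restrict it to small $u_0$, and to $\nu'$ with $\|\nu'-\varepsilon\nu\|<\varepsilon c/(2C)$ for a small fixed $\varepsilon>0$. The image is an open set of positive data.

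The function $G(u,\eta)=\frac12\|\Psi(u,\eta)-a\|^2$ has gradient $(0,\nu')$ at $(u_0,0)$. Its Hessian there is $D\Psi^{\top}D\Psi+O(\varepsilon)$, which is positive definite. Let $x^*$ have coordinates $(u_0,0,0,0)$. Substituting $\eta=\psi$ and using (10), we find that near $x^*$,

$$
f-f(x^*)\asymp\|u-u_0\|^2+\|v\|^2+t^d\qquad(t\ge0).
$$

Apply (G3) in the variables $(u,v)$. It gives $f-f(x^*)=\|z\|^2+g(t,\xi)$, with $g\asymp t^d$ for $t\ge0$. By analyticity, $g=t^d\tilde g$ with $\tilde g>0$. Replacing $t$ by $t\tilde g^{1/d}$ gives condition (i) of Definition 4.1.

For condition (ii), the block Lipschitz constants are bounded below near $x^\circ$, so the steps are bounded above. The full gradient $\nabla H$ is arbitrarily small when $(x,a)$ is near $(x^\circ,\Phi(x^\circ))$. After a gradient step in block $j$, the $s_j$ entries on the support are therefore positive and larger than all other entries. The projection keeps exactly these entries. ∎

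To apply the lemma, we choose supports for the factors and set the budgets equal to their sizes. The entries on the supports are positive *variables*. We also *mark* certain entries of $\Phi$.

For each unmarked entry, we finally add a term that contributes to that entry alone. In SNTD this is a rank-one term supported on one entry. In msNMF it is a path through new inner indices. Each unmarked entry can then be varied independently, so it becomes one of the coordinates $u$. It suffices to verify Lemma 5.1 for the marked entries.

Let $m(x)$ be a monomial. An enlargement of the supports *reads* $m$ if it leaves the old marked entries unchanged, and adds variables $y$ and marked entries $o_1,\dots,o_l,o$ such that:

- $(x,y)\mapsto(x,o_1,\dots,o_l)$ is a diffeomorphism of positive orthants;
- $o$ equals $m(x)$ times a monomial in $o_1,\dots,o_l$.

The entries $o_i$ then join the coordinates $u$, and $m(x)$ becomes a coordinate of the data space. We may thus treat $m(x)$ as a marked entry. Variables are understood after fixing scaling symmetries as described below. The scaling parameters belong to $\xi$.

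**Lemma 5.2.** *(i) In msNMF with $N=3$, every monomial in the variables can be read.*

*(ii) In SNTD with $N=3$, every monomial in the entries of one rank-one term can be read.*

The proof is in Appendix A. Encoding arithmetic in support patterns is familiar from the universality theorems of Mnëv [17] and Shitov [18]. Those constructions impose exact equations. Here an equation imposed through a data entry changes when that entry is perturbed, so exact relations must come from optimality instead.

### 5.2 Multiple sparse nonnegative matrix factorization

**Theorem 5.3.** *For every $N\ge3$ and every even $d\ge4$, there are sizes and budgets for which msNMF has a slow point of order $d$ for all data in a nonempty open set of positive matrices. This point is a local minimizer with smallest KŁ exponent $1-1/d$.*

*Proof.* It suffices to treat $N=3$, since appending positive diagonal factors only adds coordinates to $\xi$. Write $d=2n$.

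View $X_1X_2X_3$ as a network with four layers of nodes: *rows*, *components*, *relays* and *columns*. An entry of the product is the sum of the weights of the paths from a row to a column.

Give each component a private *reference row*, and each relay a private *reference column*. By rescaling at the inner nodes, we give these reference edges weight $1$. The other edge weights are the variables.

*Step 1: a block that computes a polynomial.* Take components $0,\dots,2n$, rows $R_0,\dots,R_n$ and relays $C_0,\dots,C_n$. Join them as follows.

- Component $0$ is joined to all these rows, with weights $w$, and to all these relays, with weights $w'$.
- Component $j\in[n]$ is joined to $R_{j-1}$, to $R_j$, and to all these relays.
- Component $n+j$ is joined to all these rows, to $C_{j-1}$, and to $C_j$.

Mark the entries between the $R_i$ and the reference columns of the $C_k$. They form the matrix

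$$
M=UD+D'U'^{\top}+ww'^{\top}.
$$

Here $D$ and $D'$ are dense. The matrices $U,U'$ have size $(n+1)\times n$, and their column $j$ is supported on rows $j-1$ and $j$.

Put $\lambda_0=1$ and $\lambda_j=-\lambda_{j-1}U_{j-1,j}/U_{jj}$, so that $\lambda^{\top}U=0$. Define $\lambda'$ from $U'$ in the same way. Set

$$
r_j=\frac{w_jU_{j-1,j}}{w_{j-1}U_{jj}},\qquad r_{n+j}=\frac{w'_jU'_{j-1,j}}{w'_{j-1}U'_{jj}},\qquad P(r_1,\dots,r_n)=\sum_{i=0}^n(-1)^ir_1\cdots r_i.
$$

Then

$$
\lambda^{\top}M\lambda'=w_0w'_0\,P(r_1,\dots,r_n)\,P(r_{n+1},\dots,r_{2n}). \tag{11}
$$

Let $c_j=c_{n+j}=(n-j+1)/j$. If $r_\mu=c_\mu e^t$ for all $\mu\in[2n]$, both factors $P$ equal $(1-e^t)^n$ by the binomial theorem. The next two steps penalize deviations from these equalities and leave $t$ free.

*Step 2: the required relations.* Call rows and relays *lines*. Suppose a line $L$ is joined to components $\mu,\mu'$ with weights $h,h'$. Define $\theta_L(\mu,\mu')=\log(h/h')$ if $L$ is a row, and $\theta_L(\mu,\mu')=-\log(h/h')$ if $L$ is a relay.

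With $(L_j,L'_j)=(R_{j-1},R_j)$ and $(L_{n+j},L'_{n+j})=(C_j,C_{j-1})$, we have

$$
\log r_\mu=\theta_{L_\mu}(\mu,0)-\theta_{L'_\mu}(\mu,0).
$$

Add two rows $G,G'$ joined to all $2n+1$ components. Put $t=\theta_G(1,0)-\theta_{G'}(1,0)$, and define the *defects*

$$
\begin{aligned}
e_\mu&=\theta_{L_\mu}(\mu,0)-\theta_G(\mu,0)-\log c_\mu &&(1\le\mu\le2n),\\
e'_\mu&=\theta_{L'_\mu}(\mu,0)-\theta_{G'}(\mu,0) &&(1\le\mu\le2n),\\
e''_\mu&=\theta_G(\mu,1)-\theta_{G'}(\mu,1) &&(2\le\mu\le2n).
\end{aligned}
$$

With $e''_1=0$, these definitions give

$$
\log r_\mu=\log c_\mu+t+e_\mu-e'_\mu+e''_\mu. \tag{12}
$$

*Step 3: quadratic penalties.* Each defect has the form $\theta_L-\theta_{L'}-\log c$, for one pair of components and a positive rational $c$. Connect $L$ to $L'$ by a chain of lines that alternates between rows and relays. The chain has one or two inner lines, which are new and are joined only to this pair of components.

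For each consecutive pair of lines, let $v_i$ be the difference of their values of $\theta$. For the first pair, also subtract $\log c$. The $v_i$ of a chain sum to its defect.

A consecutive pair consists of a row and a relay with exactly two paths between them. If these have weights $y$ and $y'$, then $v_i=\pm\log\frac{qy}{py'}$ for some positive integers $p,q$.

Attach a new column to the relay, with weight $\alpha_i$, and mark the entry $o_i=\alpha_i(y+y')$. Let $m_i=(\alpha_iy)^p(\alpha_iy')^q$. Then

$$
o_i\,m_i^{-1/(p+q)}=(y/y')^{q/(p+q)}+(y'/y)^{p/(p+q)}=:\chi_i(v_i).
$$

The function $\chi_i$ has positive second derivative, and its minimum is at $y/y'=p/q$. Hence $\chi_i(v_i)-\chi_i(0)\asymp v_i^2$ near $0$.

Using Lemma 5.2, read every $m_i$ and every nonzero entry of $U$ and $U'$.

*Step 4: coordinates.* Consider the $v_i$, the number $t$, and the logarithms of the monomials just read. They are affine functions of the logarithms of the variables, and they do not involve $D$ or $D'$. They can be given arbitrary values, as follows.

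1. Choose $U$ and $U'$ as prescribed.
2. Choose $w$ and $w'$ so that the $r_\mu$ have the values required by (12).
3. Choose the weights of $G$ and $G'$ to realize the $e_\mu$ and $e'_\mu$. By (12), $t$ and the $e''_\mu$ then have the prescribed values.
4. Choose the inner lines of the chains to realize the individual $v_i$.
5. Choose the $\alpha_i$ to realize the $m_i$.

These functions therefore have independent differentials. We fix a point $x^\circ$ with $v=0$ and $t=0$.

The linear map $(D,D')\mapsto UD+D'U'^{\top}$ has image $\{Z:\lambda^{\top}Z\lambda'=0\}$. On this hyperplane the entries other than $(0,0)$ are coordinates. Let $u$ consist of those entries of $M$, the monomials read, and the auxiliary and unmarked entries, all centered at their values at $x^\circ$. Then $(u,v,t)$ extends to a coordinate system $(u,v,t,\xi)$.

In the data space, replace $M_{00}$ by $\psi_0=\lambda^{\top}M\lambda'$, and replace $o_i$ by $\psi_i=o_im_i^{-1/(p+q)}-\chi_i(0)$. This is a triangular analytic change of coordinates, because $\lambda$, $\lambda'$ and the $m_i$ are functions of $u$. By (11) and (12),

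$$
\psi_i\asymp v_i^2,\qquad \psi_0=w_0w'_0(1-e^t)^{2n}+O\big(|t|^n\|v\|+\|v\|^2\big).
$$

Thus $\|\psi\|\le C(\|v\|^2+t^{2n})$. For $K$ large, Young's inequality gives

$$
\psi_0+K\sum_i\psi_i\ge c\big(\|v\|^2+t^{2n}\big).
$$

This is (10), and Lemma 5.1 completes the proof. ∎

### 5.3 Sparse nonnegative tensor decomposition

**Theorem 5.4.** *For every $N\ge3$, there are sizes and budgets for which SNTD has a slow point of order $3$ for all data in a nonempty open set of positive tensors.*

*Proof.* It suffices to treat $N=3$, since modes of length one only add coordinates to $\xi$.

*Step 1: two rank-one terms.* Take two rank-one terms supported on a $2\times2\times2$ box. Mark five entries $e$, and attach the following numbers to them.

| $e$ | 100 | 010 | 001 | 000 | 111 |
|---|---|---|---|---|---|
| $n_e$ | 1 | 1 | 1 | −2 | −1 |
| $p_e$ | 18 | 3 | 3 | 9 | 2 |

Put $R(x)=\sum_en_e\log x_e$. Taking the marked entries of a positive rank-one term is a submersion onto $\mathcal X=\{x>0:R(x)=0\}$. This set is a group under entrywise multiplication.

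Write $x,x'\in\mathcal X$ for the two terms, so that the marked entries are $y=x+x'$. Using Lemma 5.2, read the monomial $\exp(-h(x))$, where

$$
h(x)=-\sum_en_ep_e\log x_e.
$$

We have $\sum_en_e=0$. Expanding the products gives

$$
r(\tau):=R(p+\tau\mathbf 1)=\log\Big(1+\frac{4\tau^2}{(\tau+9)^2(\tau+2)}\Big).
$$

Thus $p\in\mathcal X$, $\sum_en_e/p_e=r'(0)=0$ and $r''(0)>0$. Also $r'(1)=11/570>0$.

Our base point is $(x,x')=(p,\mathbf 1)$. The map $(x,x')\mapsto y$ is a submersion there, because the normals $(n_e/p_e)$ and $(n_e)$ are not parallel.

*Step 2: the Hessian on a fiber.* For $\kappa$ near $1$, let $y=p+\kappa\mathbf 1$. Its fiber is the three-dimensional manifold $\{x:R(x)=R(y-x)=0\}$. On this fiber, $h$ coincides for every $\tau$ with

$$
\Lambda_\tau(x)=h(x)-\tau R(x)-(\kappa-\tau)R(y-x).
$$

Direct differentiation shows that $\nabla\Lambda_\tau(p+\tau\mathbf 1)=0$ for small $\tau$. Taking $\tau=0$, we see that $p$ is a critical point of $h$ on the fiber. The Hessian there is the restriction of

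$$
\mathcal Q(\delta)=\sum_en_e\Big(\frac1{p_e}+\frac1\kappa\Big)\delta_e^2
\quad\text{to}\quad
\mathcal T=\Big\{\delta:\sum_en_e\delta_e=\sum_e\frac{n_e\delta_e}{p_e}=0\Big\}.
$$

The form $\mathcal Q$ has signature $(3,2)$. The vector $\eta$ with $\eta_e=\kappa p_e/(p_e+\kappa)$ satisfies $\mathcal Q(\eta)=-\kappa^2r'(\kappa)<0$. Its $\mathcal Q$-orthogonal complement is $\{\sum_en_e\delta_e=0\}$, which therefore has signature $(3,1)$.

Within that complement, $\mathcal T$ is the orthogonal complement of the null vector $\mathbf 1$. Hence $\mathcal Q|_{\mathcal T}$ is positive semidefinite, with kernel $\mathbb R\mathbf 1$.

*Step 3: the cubic term.* Let $x(\tau)=p+\tau\mathbf 1+O(\tau^2)$ be a curve in the fiber. Since $p+\tau\mathbf 1$ is critical for $\Lambda_\tau$,

$$
h(x(\tau))=\Lambda_\tau(p+\tau\mathbf 1)+O(\tau^4)=-\sum_en_e(p_e+\tau)\log(p_e+\tau)+O(\tau^4).
$$

The explicit term has derivative $-r(\tau)$. Therefore

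$$
h(x(\tau))=h(p)-\tfrac16r''(0)\tau^3+O(\tau^4).
$$

*Step 4: all nearby fibers.* Every $y$ near $p+\mathbf 1$ can be written as the entrywise product of some $\vartheta\in\mathcal X$ and $p+\kappa\mathbf 1$, with $\vartheta$ and $\kappa$ analytic in $y$. Indeed, $\kappa$ is determined by $r(\kappa)=R(y)$, and $r'(1)\ne0$. Multiplication by $\vartheta$ maps fibers to fibers and changes $h$ by a constant.

So every nearby fiber has a critical point with the properties of Steps 2 and 3. Let $h_*(y)$ be its value. Choose analytic coordinates $(v,t)$ on the fibers, centered at these points, with $\partial_t$ along the kernel in the direction of decreasing $\tau$. Then

$$
\psi:=h-h_*(y)=\mathcal Q_y(v)+C(y)t^3+O\big(\|v\|^3+|t|\|v\|^2+t^2\|v\|+t^4\big),
$$

where $\mathcal Q_y$ is positive definite and $C(y)>0$. This gives (10) with $d=3$ and $\nu=1$. Apply Lemma 5.1, with $u$ consisting of $y$ and the auxiliary and unmarked entries. ∎

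## 6 Conclusion

For almost every data matrix, the objective of NMF and of sparse NMF converges linearly along bounded runs of PALM and ABPL$^+$. With three or more sparse factors, sublinear convergence occurs for open sets of data and starting points. In the matrix model it occurs at local minimizers with exponents arbitrarily close to $1$. Neither shuffling the blocks nor momentum bounded away from $1$ changes these sublinear rates.

The results have three limits. The linear rate is asymptotic, and we do not estimate its constant. The slow instances use specially designed supports, and we do not claim that their local minimizers are global. In the tensor example the limit is a degenerate saddle that attracts an open set. Whether tensor decomposition also has slow local minimizers for an open set of data is left open.

## Appendix A: Reading monomials

*Proof of Lemma 5.2.* In every move below, each new variable comes with one new marked entry. That entry is the new variable times a monomial in earlier variables, so the change of coordinates is triangular. We say that a variable *carries* $m$ if it equals $m(x)$ times a monomial in these new entries.

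(i) Use the network of Section 5.2. Each new inner node receives its reference edge. We use three moves, together with the mirror images of the first two.

- **(a)** Let $e$ be a first-layer edge ending at a component $p$. Add a relay $q$, an edge $k$ from $p$ to $q$, and an edge $z$ from $q$ to a new column. Mark the entry $k$ between the reference row of $p$ and the reference column of $q$. Mark the entry $ekz$ between the row of $e$ and the new column. Then $k$ carries $1$, and if $e$ carries $m$, then $z$ carries $1/m$.

- **(b)** Let $e$ be a middle edge from $p$ to $q$. Add a new row with an edge $z$ to $p$. Mark the entry $ze$ between this row and the reference column of $q$. If $e$ carries $m$, then $z$ carries $1/m$.

- **(c)** Apply (a) and its mirror image to two existing edges. This creates a first-layer edge $e$ at a new component $p$ and a third-layer edge $e'$ at a new relay $q$. Add an edge $z$ from $p$ to $q$, and mark the entry $eze'$. If $e,e'$ carry $m,m'$, then $z$ carries $1/(mm')$.

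Moves (a) and (b) create paths only in new rows or columns. In move (c), the rows at $p$ and the columns at $q$ have degree one, and no path joined them before. No earlier marked entry changes.

Let $\mathcal M$ be the set of monomials that a middle edge can be made to carry. It contains $1$ and every middle variable. By (b) and (c), it is closed under $(m,m')\mapsto1/(mm')$, so it is a group.

For an outer variable $e$, apply (a) or its mirror image, and then (c) with an edge carrying $1$ on the other side. This gives $1/e\in\mathcal M$. Thus $\mathcal M$ contains all monomials.

Finally, produce the desired $m=1/(m^{-1}\cdot1)$ by move (c). Mark the entry between the reference row and the reference column of its middle edge.

(ii) Add to the given term one private reference index in each mode. Rescale so that two of the reference coordinates equal $1$. Mark the entry at the three reference indices. All three reference coordinates now carry $1$.

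Suppose coordinates $e,e'$ in two different modes carry $m,m'$. Add a private index in the third mode, with coordinate $z$, and mark the entry $ee'z$. No other term contributes to this entry, and $z$ carries $1/(mm')$.

Taking $m'=1$ repeatedly shows that, if $m$ is carried in one mode, then both $m$ and $1/m$ can be carried in every mode. Hence every monomial can be carried by a new coordinate. Mark the entry formed by that coordinate and two reference indices. ∎

## References

[1] W. Yang and W. Min, "An accelerated block proximal framework with adaptive momentum for nonconvex and nonsmooth optimization," arXiv:2308.12126, 2023.

[2] J. Bolte, S. Sabach and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, vol. 146, 2014.

[3] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, vol. 116, 2009.

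[4] T. Pock and S. Sabach, "Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems," *SIAM J. Imaging Sci.*, vol. 9, 2016.

[5] Y. Xu and W. Yin, "A globally convergent algorithm for nonconvex optimization based on block coordinate update," *J. Sci. Comput.*, vol. 72, 2017.

[6] L. T. K. Hien, N. Gillis and P. Patrinos, "Inertial block proximal methods for non-convex non-smooth optimization," *ICML*, 2020.

[7] G. Li and T. K. Pong, "Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods," *Found. Comput. Math.*, vol. 18, 2018.

[8] C. Josz and W. Ouyang, "Computing Kurdyka–Łojasiewicz exponents via composition and symmetry," arXiv:2602.22553, 2026.

[9] A. Elhishi, C. Roux and A. d'Aspremont, "Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization," arXiv:2612.01289, 2026.

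[10] A. Uschmajew, "Local convergence of the alternating least squares algorithm for canonical tensor approximation," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

[11] S. Hu and G. Li, "Convergence rate analysis for the higher order power method in best rank one approximations of tensors," *Numer. Math.*, vol. 140, 2018.

[12] S. Hu and K. Ye, "Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations," *Math. Program.*, vol. 199, 2023.

[13] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM J. Optim.*, vol. 26, 2016.

[14] M. Espig and A. Khachatryan, "Convergence of alternating least squares optimisation for rank-one approximation to high order tensors," arXiv:1503.05431, 2015.

[15] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton, "Complementarity and nondegeneracy in semidefinite programming," *Math. Program.*, vol. 77, 1997.

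[16] Q. Rebjock and N. Boumal, "Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions," arXiv:2303.00096, 2023.

[17] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," *Lecture Notes in Math.*, vol. 1346, 1988.

[18] Y. Shitov, "A universality theorem for nonnegative matrix factorizations," arXiv:1606.09068, 2016.

[19] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[20] V. Guillemin and A. Pollack, *Differential Topology*. Prentice-Hall, 1974.

[21] V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko, *Singularities of Differentiable Maps*, vol. I. Birkhäuser, 1985.
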